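# Lifetime Privacy for Information Diffusion in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RIPOSTE algorithm of Giakkoupis et al. hides a user's opinion on one item, but not a conviction that shows across many items. Its authors left such correlation attacks open. We study how well they can be resisted by correlating each user's coins across items, while keeping the distribution of every single cascade unchanged. Suppose that a user has $d$ followers, and that her device holds her opinions on $k$ items, which form a profile from a known class. The answer is then governed by the communication complexity of deciding whether she likes an item: bits sent by the user cost privacy, whereas bits sent by the item cost only followers. For lifetime privacy loss $\varepsilon\le1$, we determine the best parameters of RIPOSTE for every class, up to an absolute constant. One randomized bit per lifetime attains the optimum. For fixed parameters and opinions on a left–right spectrum, the optimal loss is $\Theta(\log\log k)$ when $\log k\le d\le2^{\sqrt{\log k}}$, compared with $\Theta(k)$ for independent coins. Finally, at a polylogarithmic cost and with approximate differential privacy, the construction for $\varepsilon\le1$ extends to devices that learn opinions one item at a time.

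## 1 Introduction

People who fear the consequences of reposting a political message rarely have just one message to worry about. What they need to hide is a conviction, and it affects their reaction to thousands of posts over many years.

Giakkoupis, Guerraoui, Jégou, Kermarrec and Mittal [10] proposed RIPOSTE to make reposts deniable. A user with $d$ followers forwards an item with probability $\lambda/d$ if she likes it and $\delta/d$ otherwise, where $\delta<1<\lambda$. When users' opinions are independent, items with popularity below $p^*=(1-\delta)/(\lambda-\delta)$ die out on every graph. Items above this threshold can reach a constant fraction of a random graph. Each decision is $\ln(\lambda/\delta)$-differentially private.

This protection wears off. Two users who disagree on $k$ items are told apart by counting their reposts, once $k$ is large compared with $d$. Giakkoupis et al. pointed out this danger and left it for future work [10, Sect. 2.1]. If the items are copies of one another, the device can reuse one randomized answer. The difficulty lies in items that are related but different.

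**Our Contribution: Lifetime Privacy.** A cascade depends on the independence of *different users'* coins. It does not depend on how *one user's* coins for different items are coupled. We ask for the most private coupling.

We describe correlations by a known class $H$ of opinion profiles on $k$ items. Each item may be posted any number of times. Privacy is measured over the user's entire history. Except in result 4, the device holds its user's profile. Consider the communication problem in which one party has an item $x$, the other has a profile $h\in H$, and the goal is to compute the opinion $h(x)$.

1. *A characterization for every class.* Let $c(H,d)$ be the smallest bound on the magnitude of an unbiased estimate of $h(x)$, formed after the item's holder sends one of $d$ possible messages. For lifetime loss $\varepsilon\le1$, the largest achievable gap $\lambda-\delta$ is $\Theta(\varepsilon/c(H,d))$ (Theorem 4). An approximate version of the same quantity limits every degree-based algorithm with a narrow popularity threshold, whatever its reposting probabilities (Theorem 8).

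2. *Fixed parameters.* Fix $\lambda$ and $\delta$. An interactive protocol in which the item sends $a$ bits and the user sends $b$ bits gives lifetime loss $b\ln2+O(1)$ to users with at least $\lambda2^{a+1}$ followers. The protocol's error becomes an error in the reposting probabilities. Allowing a small such error, bounded loss at bounded degree is possible exactly when the randomized communication complexity is bounded (Theorem 6).

3. *Tight bounds for three opinion models.* For fixed parameters and $d\ge8\lambda$, the optimal loss on a left–right spectrum is
$$\Theta\Big(1+\frac{\log k}{d}+\log\Big(1+\frac{\log k}{\log d}\Big)\Big).$$
It is $\Theta(\log k)$ for halfspaces on a grid of any fixed dimension at least two, when $d\le k^{1/3}$. It is $\Theta(1+k/d)$ for unrestricted opinions (Theorem 11).

4. *No profile needed.* A device that only asks about each item it receives can attain the gap in result 1 up to polylogarithmic factors, with approximate differential privacy. This assumes numbered items that spread one after another. Privacy then holds even for users whose opinions lie outside $H$ (Theorem 9).

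The privacy guarantees hold when the attacker chooses items adaptively. The dissemination guarantees concern each item separately, and require the item and its sources to be chosen independently of the users' coins.

**Related Work.** RIPOSTE builds on randomized response [20] and differential privacy [4]. RAPPOR [7] protects repeated reports by storing a randomized answer permanently. Applying that idea to the whole profile gives loss $\ln|H|+O(1)$, which is $\Theta(\log k)$ on the spectrum. Correlation *between* users is a separate problem, studied in [17].

The closest characterization is due to Edmonds, Nikolov and Ullman [6]. They show that the approximate factorization norm $\gamma_2$ governs non-interactive locally private query release; see also [3]. For constant $d$, our quantity $c$ is equivalent to this norm, by Grothendieck's inequality [12]. The dependence on $d$ comes from diffusion, where a user acts on only about one item in $d$.

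Feldman and Xiao [8] characterize pure private learning by one-way communication from the holder of $h$, and bound it using Littlestone's dimension. In our characterization the message travels in the opposite direction. Other connections between privacy and communication appear in [15] and in the one-bit protocols of [1].

We borrow several tools. Guessing a transcript and aborting on a mismatch, and the reverse conversion by rejection sampling, are known from work on detector efficiency [13, 11]. Prefix hashing is standard for the greater-than problem, and protocols with separate budgets for the two parties are studied in [16]. The Hilbert kernel was used for greater-than in [9, 18], which cover constant $d$ in our spectrum bound for $c$. We also use signed hashing of sparse vectors [21], the Fourier method of discrepancy theory [14], and the binary tree technique of [5, 2].

## 2 The Diffusion Algorithm

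The network is a directed graph, and a repost reaches all followers of the user. Let $X$ be a set of $k$ items. A *profile* is a function $h:X\to\{0,1\}$, where $1$ means "like". An *opinion model* is a set $H$ of at least two profiles.

For parameters $0<\delta<1<\lambda$, we call $\Delta=\lambda-\delta$ the *gap*. Thus $\delta=1-\Delta p^*$. RIPOSTE uses an upper bound $s$ on the number of followers still lacking the item. For $s\ge\lambda+\delta$, it reposts $x$ with probability $(\delta+\Delta h(x))/s$.

We assume that each user has at least $d$ followers and uses bounds $s\ge d$, where $d\ge\max\{4,\lambda+\delta\}$ is an integer. For the degree-based variant of [10], $d$ can be her number of followers. Any other choice of $s$ can be replaced by $\max\{s,d\}$. The bounds $s$ and the order in which users act may depend on the current cascade, but not on earlier ones.

**Definition 1 (Keyed algorithm).** *A keyed algorithm draws a random key $Y$ once, from a distribution depending on the user's profile $h\in H$. It reposts a received item $x$ with probability $W(Y,x)/s$, where $0\le W\le d$. It is $\eta$-faithful if, for all $h$ and $x$,*
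$$\mathbf E_h[W(Y,x)]=\delta+\Delta q_h(x),\qquad |q_h(x)-h(x)|\le\eta,$$
*and faithful if $\eta=0$. It is $(\varepsilon,\zeta)$-private if*
$$\Pr\nolimits_h(Y\in E)\le e^\varepsilon\Pr\nolimits_{h'}(Y\in E)+\zeta$$
*for all events $E$ and all $h,h'\in H$. If this holds with $\zeta=0$, its lifetime loss is at most $\varepsilon$.*

**Proposition 2.** *Suppose that users run a faithful algorithm of lifetime loss $\varepsilon$, with independent keys. The record of any number of cascades is $\varepsilon$-differentially private with respect to replacing one user's profile by another in $H$. For an item and sources chosen independently of the keys, the cascade has the same distribution as under RIPOSTE.*

*Proof.* A profile affects the record only through its key, which gives privacy. Within one cascade each user acts at most once, and what happens before she acts is independent of her key. Her conditional probability of reposting is therefore $\mathbf E_h[W]/s$. ∎

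In particular, the dissemination theorems of [10] carry over when profiles are drawn independently from a common distribution on $H$.

Lower bounds for keyed algorithms apply to arbitrary software with the same reposting probabilities, including software with memory. Deliver the $k$ items in a fixed order with $s=d$, and let $T$ be the set reposted. Then $T$ is itself a key, with $W(T,x)=d\cdot\mathbf 1[x\in T]$, and it is at least as private as the software.

**Definition 3 (Sketch).** *A sketch with $N$ messages, bound $B\ge1$ and error $\eta$ consists of a random variable $\omega$ with finite range, messages $M(x,\omega)\in[N]$, and estimates $F_h(\omega,j)\in[-B,B]$, such that*
$$\big|\mathbf E[F_h(\omega,M(x,\omega))]-h(x)\big|\le\eta\qquad\text{for all }h\in H,\ x\in X.$$
*The least possible $B$ is denoted by $c_\eta(H,N)$.*

The minimum exists by compactness, after merging values of $\omega$ that give the same map $M(\cdot,\omega)$. The quantity $c$ of the introduction is $c_0$. For $N,N'\ge2$,
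$$c_\eta(H,N)\le\Big\lceil\frac{N'}{N-1}\Big\rceil c_\eta(H,N').\tag{1}$$
To see this, split the $N'$ messages into groups of size at most $N-1$ and pick a group uniformly at random. Send the message if it is in that group, and a blank otherwise. Estimate zero on a blank, and multiply the other estimates by the number of groups.

**ONE-BIT RIPOSTE Algorithm:** Fix a sketch with $N=\lfloor d/2\rfloor$ messages. At installation, draw $\omega$, a uniform $j\in[N]$, and a bit $Z$ with
$$\Pr(Z=1\mid\omega,j)=\tfrac12\big(1+\Delta(F_h(\omega,j)-p^*)\big).$$
On receiving $x$, repost it with probability $2N/s$ if $Z=1$ and $M(x,\omega)=j$. Otherwise do not repost.

Informally, the device picks a random topic, namely the set of items with message $j$. It makes one noisy decision about that topic, and never consults the profile again.

### 2.1 Privacy

For a single item, loss $\varepsilon\le1$ permits a gap of order $\varepsilon$. Our first theorem gives the price of protecting all items together.

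**Theorem 4 (Optimal gap).** *Let $d\ge4$, $0<\varepsilon\le1$, $0\le\eta\le1/4$ and $0<p^*<1$. Let $\Delta^*$ be the supremum of the gaps of $\eta$-faithful algorithms for $H$ with threshold $p^*$ and lifetime loss at most $\varepsilon$. Then*
$$\frac{\varepsilon}{30\,c_\eta(H,d)}\le\Delta^*\le\frac{500\,\varepsilon}{c_\eta(H,d)}.$$
*ONE-BIT RIPOSTE achieves the left-hand side.*

The bound of [10, Theorem 5] on the spread of an item of popularity $p<p^*$ from a set $S$ is $|S|/(\Delta(p^*-p))$. So $c_0(H,d)$ is, up to a constant, the factor by which lifetime privacy increases that bound.

The upper bound on $\Delta^*$ rests on the next lemma, which turns any private reposting rule into a sketch. Call an item *disputed* if two profiles in $H$ disagree on it.

**Lemma 5.** *Let $d\ge4$, $0\le\eta\le1$ and $\Delta_0>0$. Let $T\subseteq X$ be an $(\varepsilon,\zeta)$-private random set with laws $(P_h)_{h\in H}$. Suppose that for every disputed $x$ there are $\alpha_x$ and $\Delta_x\ge\Delta_0$ such that, for all $h$,*
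$$d\,P_h(x\in T)=\alpha_x+\Delta_xq_h(x)\le K,\qquad|q_h(x)-h(x)|\le\eta.$$
*Then*
$$c_{\eta+d\zeta/\Delta_0}(H,d)\le8+\frac{4(K+1)(e^\varepsilon-1)}{\Delta_0}.$$

*Proof.* Fix $h_0\in H$ and let $\nu=P_{h_0}$. Let $L_h(T)$ be $P_h(T)/\nu(T)$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, with $L_h(T)=1$ if $\nu(T)=0$. Then
$$P_h-L_h\nu=(P_h-e^\varepsilon\nu)_+-(e^{-\varepsilon}\nu-P_h)_+.$$
By privacy, both measures on the right have mass at most $\zeta$. Hence, for disputed $x$,
$$\Big|d\,\mathbf E_\nu\big[(L_h(T)-1)\mathbf 1[x\in T]\big]-\Delta_x\big(q_h(x)-q_{h_0}(x)\big)\Big|\le d\zeta.\tag{2}$$

The shared randomness consists of independent sets $T_1,\dots,T_d\sim\nu$ and the auxiliary coins used below. Let $x$ be disputed, and put $y=d\,\nu(x\in T)\le K$. Some $T_j$ contains $x$ with probability at least $1-e^{-y}\ge y/(K+1)$. Let $J$ be the first such index, or $\bot$ if there is none. Using an independent coin, replace $J$ by $\bot$ with a probability chosen so that
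$$\Pr(J\ne\bot)=\frac{y\,\Delta_0}{(K+1)\Delta_x}.$$
Given $J\ne\bot$, the set $T_J$ has law $\nu(\cdot\mid x\in T)$.

The message is $(J,U)$, where $U\in\{-1,2\}$ has mean $q_{h_0}(x)$. The estimate is
$$U+\frac{K+1}{\Delta_0}\big(L_h(T_J)-1\big),$$
with the second term omitted if $J=\bot$. Its expectation is
$$q_{h_0}(x)+\frac d{\Delta_x}\mathbf E_\nu\big[(L_h(T)-1)\mathbf 1[x\in T]\big].$$
By (2), this is within $d\zeta/\Delta_0$ of $q_h(x)$. For an undisputed item, send $J=\bot$ and let $U$ have mean $h_0(x)$.

This sketch has $2d+2$ messages and bound $2+(K+1)(e^\varepsilon-1)/\Delta_0$. By (1), reducing to $d$ messages costs a factor of at most $4$. ∎

**Proof of Theorem 4.** Write $c=c_\eta(H,d)$ and let $\Delta=\varepsilon/(30c)$. By (1) there is a sketch with $N=\lfloor d/2\rfloor$ messages and bound $5c$. Then $\Delta|F_h-p^*|\le\varepsilon/3$. So the key $(\omega,j,Z)$ has loss at most
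$$\ln\frac{1+\varepsilon/3}{1-\varepsilon/3}\le\varepsilon.$$
The weight is $W=2NZ\cdot\mathbf 1[M(x,\omega)=j]\le d$. Its expectation is $\delta+\Delta\,\mathbf E[F_h(\omega,M(x,\omega))]$, so the algorithm is $\eta$-faithful.

Conversely, take any $\eta$-faithful algorithm of loss $\varepsilon$. A disputed item gives $\delta+3\Delta/4\le e^\varepsilon(\delta+\Delta/4)$, so
$$\Delta\le\frac{4(e^\varepsilon-1)}{3-e}\le25\varepsilon.$$
Lemma 5 therefore applies with $\Delta_0=\Delta$, $\zeta=0$ and $K=33$. It gives $c\le8+136(e^\varepsilon-1)/\Delta\le500\varepsilon/\Delta$. ∎

A designer may prefer to keep $\lambda$ and $\delta$ fixed and minimize the loss. In this regime, interaction between the two parties helps.

**Theorem 6 (Fixed parameters).** *Fix $0<\delta<1<\lambda$.*

*(a) Suppose that in a public-coin protocol the holder of $x$ sends at most $a$ bits, the holder of $h$ sends at most $b$ bits, and the holder of $x$ outputs $h(x)$ with error probability at most $\eta$. If $d\ge\lambda2^{a+1}$, there is an $\eta$-faithful algorithm with lifetime loss at most $\ln(1+2^{b+1}\lambda/\delta)$.*

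*(b) If there is a $\frac14$-faithful algorithm with lifetime loss $\varepsilon$, then $h(x)$ has a public-coin protocol with error $1/3$ and $O(e^{2\varepsilon}\log d)$ bits.*

Consequently, for each fixed $0<\eta\le1/4$, a family of models has $\eta$-faithful algorithms with bounded loss and bounded $d$ if and only if its randomized communication complexity is bounded.

We first show how to make a short reply private without introducing bias.

**Lemma 7.** *Let $\omega$ be random, let $R(h,\omega)\in[Q]$, and let $V(\omega,y,x)\in[0,D]$, where $D\ge1$. Suppose that*
$$\mathbf E[V(\omega,R(h,\omega),x)]=\delta/2+\Delta q_h(x),\qquad|q_h(x)-h(x)|\le\eta.$$
*Suppose also that $v(x):=\mathbf E[V(\omega,U,x)]\le\lambda$ for an independent uniform $U\in[Q]$. If $d\ge2D$, there is an $\eta$-faithful algorithm with lifetime loss at most $\ln(1+2\lambda Q/\delta)$.*

*Proof.* Put $\kappa=\delta/(2\lambda)$. The key is $(\omega,y)$, where $y=R(h,\omega)$ with probability $1/(1+\kappa)$ and $y$ is uniform otherwise. Its likelihood ratios are at most $1+Q/\kappa$. Set
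$$W=(1+\kappa)V(\omega,y,x)+\delta/2-\kappa v(x).$$
Then $0\le W\le2D$ and $\mathbf E_h[W]=\delta+\Delta q_h(x)$. ∎

**Proof of Theorem 6.** (a) Pad the protocol so that the parties always send exactly $a$ and $b$ bits. Let $\omega$ consist of the public coins and a uniform guess $j\in\{0,1\}^a$. Let $R(h,\omega)$ be the bits the user sends when the item's bits are $j$.

To define $V(\omega,y,x)$, run the item's side of the protocol against the string $y$. If it sends $j$ and outputs $o$, put $V=2^a(\delta/2+\Delta o)$. Otherwise put $V=0$.

For fixed coins and fixed $y$, exactly one guess passes this test, so $v(x)\le\lambda$. When $y=R(h,\omega)$, induction on the rounds shows that a guess passes exactly when it is the item's part of the true transcript. So $\mathbf E[V]=\delta/2+\Delta\Pr(o=1)$. Apply Lemma 7 with $Q=2^b$ and $D=\lambda2^a$.

(b) Lemma 5, with $K=2\lambda$, gives a sketch with $d$ messages, error $1/4$ and bound $B=O(e^\varepsilon)$. Average $O(B^2)$ independent estimates and compare the result with $1/2$. Chebyshev's inequality bounds the error. ∎

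### 2.2 Dissemination

Could one do better by abandoning RIPOSTE's probabilities and keeping only its threshold behavior? We answer this for *degree-based algorithms*. In such an algorithm, each user with $d$ followers independently draws a set $T\subseteq X$ from a law $P_h$ determined by her profile. She reposts precisely the received items that lie in $T$. The laws $P_h$ are arbitrary.

Consider the $n$-node random graph in which every user has $d$ uniformly chosen followers. Profiles are drawn independently from an unknown distribution $\pi$ on $H$, and the popularity of $x$ is $\Pr_{h\sim\pi}(h(x)=1)$. An algorithm *separates $p_0$ from $p_1$ with spread $A$* if, for every $\pi$ and $x$, the expected number of users reached from one source is

- at most $A$ for all $n$, when the popularity is at most $p_0$;
- unbounded as $n\to\infty$, when the popularity is at least $p_1$.

**Theorem 8 (Spread of unpopular items).** *Let $d\ge4$ and $0<p_0<p_1<1$. Put $\gamma=p_1-p_0$, and suppose that $\eta:=\gamma/\min\{p_0,1-p_0\}\le1/4$. Every degree-based algorithm of lifetime loss $\varepsilon$ that separates $p_0$ from $p_1$ has spread*
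$$A\ge\frac{c_\eta(H,d)}{14\,\eta\,(e^\varepsilon-1)}.$$
*For $\varepsilon\le1$, ONE-BIT RIPOSTE separates them with spread $120\,c_{\gamma/4}(H,d)/(\gamma\varepsilon)$.*

The proof is in the appendix. For $\varepsilon\le1$ and thresholds bounded away from $0$ and $1$, the two bounds differ only by constant factors, in the spread and in the sketch error.

### 2.3 Learning the Profile Online

The device in [10] holds no profile. It asks about each item when the item arrives. We now give it only this information.

Let $x_1,\dots,x_\tau\in X$ be a fixed sequence of items, with fixed sources, that spread one after another. The device knows $\tau$ and the serial number of each item it receives. It does not know the sequence in advance.

**Theorem 9 (Online algorithm).** *Let $d\ge4$, $0<\varepsilon\le1$ and $0<\zeta\le1/e$. Put $L=\lfloor\log_2\tau\rfloor+1$ and $\Lambda=\ln(1/\zeta)$, and suppose that*
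$$\Delta\le\frac{\varepsilon}{64\,c_0(H,d)\,L\sqrt{\Lambda(L+\Lambda)}}.$$
*Then the algorithm below has the following properties.*

*(a) The record of all cascades is $(\varepsilon,\zeta)$-differentially private with respect to any change in one user's opinions, within $H$ or not. This holds also for adaptively chosen items.*

*(b) If all users' profiles lie in $H$, each cascade has the same distribution as under RIPOSTE.*

By (1), there is a sketch with error zero, $N=d-1$ messages and bound $B\le2c_0(H,d)$. Let $\nu$ be the law of $z=(\omega,j)$ with $j$ uniform, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Define
$$T_z=\{x:M(x,\omega)=j\},\qquad E_xf=N\,\mathbf E_\nu\big[f(z)\mathbf 1[x\in T_z]\big].$$
Then $E_xF_h=h(x)$ for $h\in H$.

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Let $C(t)$ be the set of positive terms of $t,t^-,t^{--},\dots$, so that $|C(t)|\le L$.

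**ONLINE RIPOSTE Algorithm:** Start with $f_0=0$. At step $t$:

1. Let $\mathcal K_t$ be the set of functions $f$ with $|f|\le B$ and $E_xf=h(x)$ for all items $x$ received so far. Let $f_t$ be its element of least norm. If $\mathcal K_t$ is empty, put $f_t=f_{t-1}$.
2. Draw $z_t\sim\nu$, and then a bit $Z_t$ of mean $\frac12+\Delta L\,(f_t-f_{t^-})(z_t)$.
3. If $x_t$ was received, repost it with probability $W_t/s$, where
$$W_t=\delta-\frac{|C(t)|}{2L}+\frac NL\sum_{i\in C(t)}Z_i\,\mathbf 1[x_t\in T_{z_i}].$$

The successive corrections to $f_t$ have bounded total squared norm, which limits what the bits reveal. Different users' states are now dependent, since what one user learns depends on what others reposted. A martingale argument shows that this dependence cancels within each cascade. The proof is in the appendix.

For comparison, if $\tau\ge k$ and $\zeta\le\Delta/(4d)$, any faithful $(\varepsilon,\zeta)$-private algorithm has $\Delta=O(\varepsilon/c_{1/4}(H,d))$. Indeed, a disputed item gives $\lambda\le e^\varepsilon\delta+d\zeta$, hence $\Delta=O(\varepsilon)$, and Lemma 5 applies with $K=\lambda$.

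## 3 Opinion Models

We apply the general results to three models, each with $k\ge2$ items.

- **Unrestricted.** Every profile is allowed.
- **Spatial.** The items form the grid $[m]^r$, where $r\ge2$ is fixed, $m$ is a power of two and $k=m^r$. A user likes the items in a halfspace.
- **Spectrum.** The items are $0,\dots,k-1$. A user has a position $\theta\in\{0,\dots,k\}$ and likes the items $x<\theta$.

**Theorem 10 (Sketch bounds).** *For $d\ge4$ and $0\le\eta\le1/4$, the value of $c_\eta(H,d)$ is as in Table 1. The implied constants depend at most on $r$.*

**Theorem 11 (Optimal lifetime loss).** *Fix $0<\delta<1<\lambda$. For $d\ge8\lambda$ and $0\le\eta\le1/4$, the optimal lifetime loss of an $\eta$-faithful algorithm is as in Table 1. On the spectrum, if $d\ge2\lambda\lceil\log_2(k+1)\rceil^2$, it is*
$$\ln\Big(1+\frac{\log k}{\log d}\Big)\pm O(1).$$
*The implied constants depend at most on $\lambda$, $\delta$ and $r$.*

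Table 1: The price of lifetime privacy.

| Model | $c_\eta(H,d)$ | Optimal loss for fixed $\lambda,\delta$ |
|---|---|---|
| Unrestricted | $\Theta\big(1+\sqrt{k/d}\big)$ | $\Theta(1+k/d)$ |
| Spatial, $d\le k^{1/3}$ | $\Theta\big(\sqrt{k^{1-1/r}/d}\big)$ | $\Theta(\log k)$ |
| Spectrum | $\Theta\big(1+\frac{\log k}{\log d}\big)$ | $\Theta\big(1+\frac{\log k}d+\log(1+\frac{\log k}{\log d})\big)$ |

Both proofs are in the appendix. All upper bounds hold with $\eta=0$, so the cascades are exactly those of RIPOSTE.

With independent coins, the loss is at least $k\ln(\lambda/\delta)$ in each model. On the spectrum, an observer's odds on a user's position can then change by a factor exponential in $k$. Under the condition on $d$ in the last part of Theorem 11, the best coupling reduces this factor to $\Theta(1+\log k/\log d)$. In particular, the factor is bounded when the number of positions is polynomial in the number of followers, however many posts are made.

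## 4 Conclusion

Correlation attacks on RIPOSTE can be resisted without altering the distribution of any single cascade. How well depends on the communication complexity of the opinion model, and a large audience helps because it lets the item do the talking. For lifetime loss at most one, this gives a characterization up to a constant factor for every model.

Several questions remain. For fixed parameters, our bounds are tight in the three models above, but the two directions of Theorem 6 do not match quantitatively in general. We do not know whether the logarithmic factors in Theorem 9 are needed. The general algorithms require a sketch for a known model, and we make no claim about finding one efficiently. Finally, our lower bounds do not cover protocols that attach counters to items or use earlier cascades to alter their reposting probabilities.

## References

1. R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.
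2. T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.
3. A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.
4. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.
5. C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.
6. A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.
7. Ú. Erlingsson, V. Pihur, and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. In *CCS*, 2014.
8. V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. In *COLT*, 2014.
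9. J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51, 2003.
10. G. Giakkoupis, R. Guerraoui, A. Jégou, A.-M. Kermarrec, and N. Mittal. Privacy-conscious information diffusion in social networks. In *DISC*, 2015.
11. S. Laplante, V. Lerays, and J. Roland. Classical and quantum partition bound and detector inefficiency. In *ICALP*, 2012.
12. N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 34(3), 2009.
13. S. Massar. Nonlocality, closing the detection loophole, and communication complexity. *Physical Review A*, 65, 2002.
14. J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
15. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.
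16. P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.
17. A. Rezaei, J. Gao, and A. D. Sarwate. Influencers and the giant component: The fundamental hardness in privacy protection for socially contagious attributes. arXiv:2012.11877, 2020.
18. S. Srinivasan and A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.
19. E. M. Stein and G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. *Journal of Mathematics and Mechanics*, 8, 1959.
20. S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309), 1965.
21. M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, and E. Shi. Locally differentially private sparse vector aggregation. arXiv:2112.03449, 2021.

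# APPENDIX

## A Omitted Proofs

### A.1 Proof of Theorem 8

Fix $x$. Put $m_h=d\,P_h(x\in T)$ and $m=\mathbf E_{h\sim\pi}[m_h]$. Counting paths shows that the expected spread is at most $\sum_{t\ge0}m^t$. For any fixed depth, the out-neighborhood of the source is a tree with probability tending to one. So the expected spread converges to this sum as $n\to\infty$. Separation therefore means that $m\le1-1/A$ at popularity at most $p_0$, and $m\ge1$ at popularity at least $p_1$.

Suppose that $x$ is disputed. Let $a^-\le a^+$ be the extreme values of $m_h$ among profiles that like $x$. Let $b^-\le b^+$ be the extreme values among the other profiles. Distributions $\pi$ supported on two profiles give
$$p_1a^-+(1-p_1)b^-\ge1,\qquad p_0a^++(1-p_0)b^+\le1-1/A.$$
Subtracting, and writing $\Delta_x=a^--b^-$, we get
$$\gamma\Delta_x\ge1/A+p_0(a^+-a^-)+(1-p_0)(b^+-b^-).$$
Thus $\Delta_x\ge1/(\gamma A)$, and $q_h(x)=(m_h-b^-)/\Delta_x$ is within $\eta$ of $h(x)$. Moreover,
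$$m_h\le K:=1/\min\{p_0,1-p_0\}.$$
Since $K\ge2$ and $K\gamma=\eta$, Lemma 5 gives
$$c_\eta(H,d)\le8+6\eta(e^\varepsilon-1)A.$$
Privacy also gives $1/(\gamma A)\le a^--b^-\le(e^\varepsilon-1)K$, that is, $1\le\eta(e^\varepsilon-1)A$. The lower bound follows.

For the upper bound, apply Theorem 4 with $p^*=(p_0+p_1)/2$, error $\gamma/4$ and $\Delta=\varepsilon/(30c_{\gamma/4}(H,d))$. Popularity at most $p_0$ gives $m\le1-\Delta\gamma/4$. Popularity at least $p_1$ gives $m\ge1+\Delta\gamma/4$. ∎

### A.2 Proof of Theorem 9

Put $e_t=\Delta L(f_t-f_{t^-})$ and $\kappa=2\Delta LB$. Then
$$|e_t|\le\kappa\le\frac{\varepsilon}{16\sqrt{\Lambda(L+\Lambda)}}.$$
So the mean of $Z_t$ lies in $[1/4,3/4]$. Also $\delta\ge1-\Delta\ge1/2$, which gives $0\le W_t\le1+N=d$. The algorithm is therefore well defined.

*Privacy.* The sets $\mathcal K_t$ are closed, convex and decreasing. For $i\le t$, either $f_t=f_i$, or $f_t\in\mathcal K_i$ and $f_i$ has least norm in $\mathcal K_i$. In both cases $\langle f_i,f_t-f_i\rangle\ge0$, so
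$$\|f_t-f_i\|^2\le\|f_t\|^2-\|f_i\|^2.$$
The intervals $(t^-,t]$ of a given length are disjoint, and there are at most $L$ lengths. Hence, for any opinions and any sequence of received items,
$$\sum_{t\le\tau}\|e_t\|^2\le(\Delta L)^2LB^2=\kappa^2L/4.\tag{3}$$

Give the attacker all pairs $(z_t,Z_t)$ of the target user. Let it decide from earlier pairs whether she receives an item at step $t$, and which one. Such an attacker can simulate her reposts and the rest of the network. Fix its coins and two arbitrary profiles $h,h'$. The past transcript then determines the corresponding functions $e_t,e'_t$.

Let $\xi_t$ be the log-likelihood ratio of $(z_t,Z_t)$ given the past, and put
$$b_t=4|e_t(z_t)-e'_t(z_t)|\le8\kappa.$$
Condition on the past and on $z_t$, and take expectations under $h$. Both Bernoulli means lie in $[1/4,3/4]$, so $|\xi_t|\le b_t$. Bounding relative entropy by $\chi^2$-divergence gives $\mathbf E[\xi_t]\le b_t^2/3$.

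Let $\alpha=2\Lambda/\varepsilon$. Then $\alpha\ge1$ and $\alpha b_t\le1$, and Hoeffding's lemma gives
$$\mathbf E[e^{\alpha\xi_t}\mid\text{past},z_t]\le e^{\alpha^2b_t^2}\le1+2\alpha^2b_t^2.$$
Averaging over $z_t$,
$$\mathbf E[e^{\alpha\xi_t}\mid\text{past}]\le\exp\big(64\alpha^2(\|e_t\|^2+\|e_t'\|^2)\big).$$
Dividing $e^{\alpha\sum\xi_t}$ by the product of these bounds gives a supermartingale. Since (3) holds on every path,
$$\mathbf E\big[e^{\alpha\sum_t\xi_t}\big]\le e^{32\alpha^2\kappa^2L}\le e^{\Lambda}.$$
Markov's inequality gives $\Pr_h(\sum_t\xi_t>\varepsilon)\le e^{-\Lambda}=\zeta$. Outside this event the likelihood ratio is at most $e^\varepsilon$, which proves (a).

*Dissemination.* Fix $t$. We may let every user carry out instructions 1 and 2 of step $t$ before its cascade starts, as if she had received $x_t$. This does not change that cascade, because only users who receive $x_t$ use the result. Write $W^u$ for the resulting weight of user $u$, and $h_u$ for her profile.

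For $i\in C(t)$, condition on everything that happens in the network before $u$ draws $(z_i,Z_i)$. The $i$-th summand of $W^u$ then has mean
$$\frac1{2L}+\Delta E_{x_t}(f_i-f_{i^-}).$$
Let $D_{u,i}$ be the summand minus this mean. Since $F_{h_u}\in\mathcal K_t$, this set is nonempty and $E_{x_t}f_t=h_u(x_t)$. The means telescope on every path, giving
$$W^u=w_u+\sum_{i\in C(t)}D_{u,i},\qquad w_u=\delta+\Delta h_u(x_t).$$

Reveal the draws of all users one at a time, in the order in which they occur. For a fixed set $U$ of users, consider the product over $u\in U$ of $w_u$ plus the terms $D_{u,i}$ revealed so far. Each draw changes at most one factor, by an amount of conditional mean zero. So this product is a martingale, and
$$\mathbf E\prod_{u\in U}W^u=\prod_{u\in U}w_u.\tag{4}$$

Given the weights, the probability of a particular course of the cascade is a product of factors $W^u/s_u$ or $1-W^u/s_u$. There is at most one factor per user, and the values $s_u$ are determined by that course. By (4), its expectation is obtained by replacing each $W^u$ with $w_u$. This is its probability under RIPOSTE. ∎

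### A.3 Proof of Theorem 10

**Upper bounds.** We construct sketches with error zero.

*Unrestricted model.* More generally, suppose that each profile likes at most $w$ items. Hash the items independently into $b=\lfloor d/2\rfloor$ buckets, and give each item an independent uniform sign $\sigma_x$. The message is the item's bucket $j$ and its sign. Let $S_j$ be the sum of the signs of the liked items in bucket $j$.

If $x$ is not liked, $\sigma_x\operatorname{sgn}(S_j)$ has mean zero. If $x$ is liked, its mean $\mu_h$ does not depend on $x$. Given that the bucket of $x$ holds $R$ liked items, symmetry shows that this mean is $\mathbf E|S_j|/R$. The second and fourth moments give $\mathbf E|S_j|\ge\sqrt{R/3}$. Since $\mathbf E[R]\le1+w/b$, Jensen's inequality gives
$$\mu_h\ge\big(3(1+w/b)\big)^{-1/2}.$$
Dividing by $\mu_h$ gives a sketch with bound $O(1+\sqrt{w/d})$; the empty profile estimates zero. Take $w=k$.

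*Spatial model.* Partition the liked set into maximal dyadic subcubes of the grid. At depth $i\ge1$, the parent of each such cube is crossed by the bounding hyperplane. So there are $O(2^{i(r-1)})$ of them. Apply the preceding sketch to the cubes of depth $i$, with each item represented by the cube containing it. Its bound is $B_i=O(1+\sqrt{2^{i(r-1)}/d})$.

Choose $i$ with probability proportional to $B_i$, and divide the estimate by that probability. The resulting bound is
$$\sum_iB_i=O\Big(\log k+\sqrt{k^{1-1/r}/d}\Big).$$
For $d\le k^{1/3}$, the second term is at least $k^{1/12}$ and absorbs the first.

*Spectrum.* Write $x$ and $\theta$ with $m$ digits in a base $\rho$ satisfying $\rho^m>k$, most significant digit first. Then
$$\mathbf 1[x<\theta]=\sum_{\ell=1}^m\mathbf 1[x_{<\ell}=\theta_{<\ell}]\,\mathbf 1[x_\ell<\theta_\ell].\tag{5}$$
Take $\rho=\lfloor d/2\rfloor$ and $m=\lceil\log_\rho(k+1)\rceil$. Choose $\ell$ uniformly, and give each digit string an independent uniform sign $\sigma(\cdot)$. The message is $(x_\ell,\sigma(x_{<\ell}))$, and the estimate is
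$$m\,\sigma(x_{<\ell})\,\sigma(\theta_{<\ell})\,\mathbf 1[x_\ell<\theta_\ell].$$
It is unbiased by (5), and its bound is $m=O(1+\log k/\log d)$.

**Lower bounds.** Take a sketch with $d$ messages, error $1/4$ and bound $B\ge1$. Let $h_\theta$ be profiles indexed by a measure space, and let $\psi_\theta(x)$ be integrable weights. The estimate $2F-1$ has magnitude at most $3B$, and its mean is within $1/2$ of $2h_\theta(x)-1$. For fixed $\omega$, it is constant on each set of items sharing a message. Therefore
$$\int\sum_x\Big(\psi_\theta(x)(2h_\theta(x)-1)-\tfrac12|\psi_\theta(x)|\Big)d\theta\ \le\ 3B\max\sum_{j=1}^d\int\Big|\sum_{x\in T_j}\psi_\theta(x)\Big|\,d\theta,\tag{6}$$
where the maximum is over partitions $T_1,\dots,T_d$ of $X$.

*Unrestricted model.* Take a uniformly random profile and $\psi=2h-1$. The left side of (6) is $k/2$. The right side is at most $3B\max\sum_j\sqrt{|T_j|}\le3B\sqrt{dk}$.

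*Spectrum.* Use Lebesgue measure on $\theta\in[0,k]$, the profiles $\mathbf 1[x+\frac12<\theta]$, and the weights
$$\psi_\theta(x)=\mathrm{p.v.}\!\int_x^{x+1}\frac{du}{\theta-u}=\ln\Big|\frac{\theta-x}{\theta-x-1}\Big|.$$
These have the sign of $2h_\theta(x)-1$, and $\psi_\theta(x)\ge1/(\theta-x)$ for $\theta>x+1$. So the left side of (6) is at least $\frac12\ln k!\ge\frac k4\ln k$.

For the right side we use the Stein–Weiss identity [19]. For $E\subset\mathbb R$ of finite measure and $y>0$, it states that
$$\Big|\Big\{\theta:\Big|\mathrm{p.v.}\!\int_E\frac{du}{\theta-u}\Big|>y\Big\}\Big|=\frac{2|E|}{\sinh y}.$$
Apply it to $E=\bigcup_{x\in T}[x,x+1)$, where $|T|=t\ge1$. Splitting the integral at $y=t/k$ and using $\coth z\le1+1/z$,
$$\int_0^k\Big|\sum_{x\in T}\psi_\theta(x)\Big|d\theta\le\int_0^\infty\min\Big\{k,\frac{2t}{\sinh y}\Big\}dy\le t+2t\ln\coth\frac t{2k}\le t+2t\ln\frac{3k}t.$$
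By concavity, the sum over $d$ parts is at most $k+2k\ln(3d)$. Hence $B=\Omega(\log k/\log d)$.

*Spatial model.* We need a nonzero smooth function $\varphi$ of compact support such that
$$\int t^i\varphi(t)\,dt=0\quad(0\le i<r),\qquad\int\varphi(t)\operatorname{sgn}(t)\,dt\ge\tfrac34\int|\varphi|.$$
Start with a nonzero odd smooth function $\varphi_0$ of compact support that is nonnegative on $t>0$. Let $\mu_i$ be its moments, so $\mu_0=0$. Choose smooth compactly supported $\chi_j$ with $\int t^i\chi_j=\mathbf 1[i=j]$ for $0\le i,j<r$. Then
$$\varphi(t)=\varphi_0(t)-\sum_{j=1}^{r-1}\mu_jR^{-j-1}\chi_j(t/R)$$
has the required moments. It is within $O(1/R)$ of $\varphi_0$ in $L^1$, so a large constant $R$ suffices.

Let $\theta=(v,a)$, with $v$ uniform on the unit sphere and $a\in\mathbb R$ under Lebesgue measure. Put $h_\theta(x)=\mathbf 1[\langle v,x\rangle>a]$ and $\psi_\theta(x)=\varphi(\langle v,x\rangle-a)$. The left side of (6) is at least $\frac k4\int|\varphi|$.

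For $T\subseteq X$, Plancherel's theorem in $a$, followed by a change from polar coordinates, gives
$$\int\Big|\sum_{x\in T}\psi_\theta(x)\Big|^2d\theta=C_r\int_{\mathbb R^r}\frac{|\hat\varphi(|\xi|)|^2}{|\xi|^{r-1}}\Big|\sum_{x\in T}e^{i\langle\xi,x\rangle}\Big|^2d\xi.$$
The vanishing moments and the smoothness of $\varphi$ make the first factor $O((1+|\xi|)^{-r-1})$. The second factor integrates to $(2\pi)^r|T|$ over each period cube. So the integral is $O(|T|)$.

All the weights vanish outside a set of parameters of measure $O(m)$. By Cauchy–Schwarz, the right side of (6) is
$$O\Big(B\max\sum_j\sqrt{m|T_j|}\Big)=O\big(B\sqrt{mdk}\big).$$
Thus $B=\Omega(\sqrt{k/(md)})$, as claimed. ∎

### A.4 Proof of Theorem 11

**Upper bounds.** In the unrestricted model, split the items into $2^a$ blocks of size at most $\lceil k/2^a\rceil$, where $a=\lfloor\log_2(d/2\lambda)\rfloor$. The item names its block, and the user sends her opinions on that block. In the spatial model there are $O(k^r)$ profiles, and the user sends hers. Both protocols have error zero, so Theorem 6(a) gives the stated bounds.

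For the spectrum we combine (5) with Lemma 7. Use $m$ digits in base $\rho$, and put $Q_0=1+\lceil2\Delta m/\delta\rceil$. Choose a uniform level $\ell\in[m]$ and a uniformly random function $g$ from digit strings of length less than $m$ to $[Q_0]$. The first part of the user's reply is $y_1=g(\theta_{<\ell})$. Define
$$\Phi=\frac{Q_0\mathbf 1[g(x_{<\ell})=y_1]-1}{Q_0-1}.$$
Given $\ell$, its mean is $\mathbf 1[x_{<\ell}=\theta_{<\ell}]$. If $y_1$ is replaced by a uniform value, its mean is zero. Also $-\delta/2\le\Delta m\Phi\le\Delta m$. There are two ways to compare the $\ell$-th digits.

(i) *The user sends her digit.* Let $y_2=\theta_\ell$ and
$$V=\delta/2+\Delta m\Phi\,\mathbf 1[x_\ell<y_2].$$
There are $Q_0\rho$ replies, and $0\le V\le\lambda m$.

(ii) *The item's digit is guessed.* Add a uniform digit $j$ to $\omega$. Let $y_2=\mathbf 1[j<\theta_\ell]$ and
$$V=\rho\,\mathbf 1[x_\ell=j]\,(\delta/2+\Delta m\Phi y_2).$$
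There are $2Q_0$ replies, and $0\le V\le\lambda\rho m$.

In both cases (5) gives $\mathbf E[V]=\delta/2+\Delta\mathbf 1[x<\theta]$, and a uniform reply gives mean $\delta/2$. Put $d'=\lfloor d/(2\lambda)\rfloor\ge4$. By Lemma 7, scheme (i) has loss at most $\ln(m\rho)+O(1)$ if $m\le d'$. Scheme (ii) has loss at most $\ln m+O(1)$ if $\rho m\le d'$.

Let $b=\lceil\log_2(k+1)\rceil$. If $d'\ge b^2$, use (ii) with $\rho=\lfloor\sqrt{d'}\rfloor$ and $m=\lceil\log_\rho(k+1)\rceil\le b$. The loss is at most $\ln(1+\log k/\log d)+O(1)$.

If $d'<b^2$, use (i) with $m=\min\{b,d'\}$ and $\rho=2^{\lceil b/m\rceil}$. The loss is $O(\log b+b/d)$. Here $\log d=O(\log b)$, so $\log b=O(\log(1+\log k/\log d))$, which gives the stated bound.

**Lower bounds.** Take a $\frac14$-faithful algorithm of loss $\varepsilon$, and let $T$ be its reposted set. A single disputed item gives
$$\varepsilon\ge\ln\frac{\delta+3\Delta/4}{\delta+\Delta/4}=\Omega(1).\tag{7}$$
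Lemma 5, with $K=2\lambda$, gives
$$\varepsilon\ge\ln c_{1/4}(H,d)-O(1).\tag{8}$$
Together with Theorem 10, these prove the spatial bound. They also prove the logarithmic term for the spectrum, including its additive form.

It remains to obtain the terms $k/d$ and $(\log k)/d$. Suppose that $H$ contains profiles $h_\theta$, $\theta\in\{0,1\}^m$, with the following property. For every $i$ and every prefix $\theta_{<i}$, some item $x$ satisfies $h_\theta(x)=\theta_i$ for all $\theta$ extending that prefix. The unrestricted model has this property with $m=k$. The spectrum has it with $m=\lfloor\log_2k\rfloor$, by taking $x$ with binary digits $\theta_{<i}01\cdots1$.

Let $\theta$ be uniform. Privacy bounds the mutual information by $I(\theta;T)\le\varepsilon$. Fix a prefix and its item $x$, and let $r_0,r_1$ be the conditional probabilities of $x\in T$ given $\theta_i=0,1$. Then $r_1-r_0\ge\Delta/(2d)$ and $r_1\le2\lambda/d$.

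The relative entropy between Bernoulli laws of means $a$ and $b$ is at least $(a-b)^2/(2\max\{a,b\})$. Comparing $r_0$ and $r_1$ with their average shows that $\mathbf 1[x\in T]$ carries information at least $(r_1-r_0)^2/(8r_1)$ about $\theta_i$. Hence
$$I(\theta_i;T\mid\theta_{<i})\ge\frac{\Delta^2}{64\lambda d}.$$
The chain rule gives $\varepsilon\ge m\Delta^2/(64\lambda d)$. Combining this with (7) and (8) completes the proof. ∎
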